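# Probe Sampling: Delay Adds to the Minimax Regret of Bandit Classification for Every Hypothesis Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, what delay costs in online multiclass classification with bandit feedback, for every hypothesis class. Let the class have Littlestone dimension $L$, and let $\mathcal R_0(T)$ be its minimax regret against adaptive adversaries when bandit feedback is immediate. For a constant delay $d$, we show that the minimax regret lies between $\max\{\mathcal R_0(T),\frac14\min(T,\sqrt{LdT})\}$ and $17\mathcal R_0(T)+22\sqrt{LdT\ln(2T^2)}$. The delay term does not involve the number of labels, and it is essentially the one paid under full information. For an arbitrary delay sequence, possibly with missing feedback, the minimax regret is $\tilde\Theta(\mathcal R_0(T)+\Psi)$, where $\Psi$ is an explicit function of $L$ and the delays. One learner attains this rate for all horizons and all delay sequences, without knowing either. The proof requires no stability of the optimal undelayed learner. The results are information-theoretic, and the learners are not computationally efficient.

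**Index Terms:** Online learning, multiclass classification, bandit feedback, delayed feedback, minimax regret, Littlestone dimension.

## I. Introduction

In bandit classification, a learner predicts one of $K$ labels and is told only whether it was right. Kakade et al. [1] proposed the Banditron for this problem. For a class $\mathcal H$ of Littlestone dimension $L$, regret $\tilde{\mathcal O}(\sqrt{KLT})$ is attainable [2], whereas the optimal regret with full information is $\Theta(\sqrt{LT})$ [3]. The factor $\sqrt K$ is not always needed. Erez et al. [4] obtained regret $\tilde{\mathcal O}(|\mathcal H|+\sqrt T)$, and showed that $\sqrt{KT}$ is unavoidable for some larger classes. The price of bandit feedback therefore varies widely between classes.

In advertising and medicine, feedback also arrives late. Manwani and Agarwal [5] formulated bandit classification with delays $d_1,\dots,d_T$ and proposed Delaytron for linear classifiers. The hinge-loss bound they state has order $\sqrt{(K/\gamma)(T+D)}$, where $D=\sum_td_t$ and $\gamma$ is the exploration rate. In this bound, the two prices multiply. Their experiments suggest a milder interaction, since the delayed error curves catch up with the undelayed ones. Shibukawa et al. [6] later obtained surrogate regret $\mathcal O(\sqrt{(K+d)T})$ for constant delay $d$. For finite classes, Levy et al. [7] proved the bound $\mathcal O(\sqrt{(KT+D)\log|\mathcal H|})$, which is optimal for worst-case contextual bandit problems.

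Earlier work handles delay in two main ways. Interleaving copies of an undelayed learner applies to every class, but gives the multiplicative bound $d\,\mathcal R_0(\lceil T/d\rceil)$ [8], [9]. Additive bounds are known for multi-armed bandits [10]–[13], linear and combinatorial bandits [14], and convex problems [15]. These bounds rely on controlling how fast the iterates of an algorithm move, and an optimal learner for an arbitrary class comes with no such control. Individual delay sequences have also been studied. Gatmiry and Schneider [16] found the optimal full-information regret for two experts and any known sequence. Masoudian et al. [17] gave bandit lower bounds for certain non-uniform sequences, and Qiao and Wu [18] treated arbitrary batches.

This leaves open whether the two prices add for every class, or whether some class needs prompt feedback in order to explore cheaply. We prove that they always add. Our contributions are as follows.

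1. For every class and every constant delay $d$, the minimax regret is at most $17\mathcal R_0(T)+22\sqrt{LdT\ln(2T^2)}$. Capped at $T$, this is tight within a factor $\mathcal O(\sqrt{\log T})$. When $\log|\mathcal H|=\mathcal O(L)$, we determine the regret within a constant factor (Theorem 3).
2. For every class and every delay sequence, the minimax regret is $\tilde\Theta(\mathcal R_0(T)+\Psi)$, with $\Psi$ defined in (1) (Theorems 2 and 4).
3. A learner that knows only $\mathcal H$ is within a factor $\mathcal O(\log^5T)$ of the best learner that knows the horizon and all delays (Theorem 5).

The proof uses several known tools. The concave value function on beliefs comes from repeated games with incomplete information [19]. The information-theoretic analysis of posterior sampling is due to Russo and Van Roy [20], and its combination with the minimax theorem follows Bubeck et al. [21]. Sampling the outcomes of pending experiments is familiar from Bayesian optimization [22]. The new step is to show that the exploration of an optimal undelayed learner can be driven by a very sparse part of the feedback. That part can usually be guessed before it arrives.

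## II. Proposed Approach: Probe Sampling

### A. Setting

Let $\mathcal H\subseteq[K]^{\mathcal X}$. Consider a complete binary tree with an instance at each internal node and distinct labels on the two edges leaving it. The tree is *shattered* if every root-to-leaf path agrees with some $h\in\mathcal H$. The Littlestone dimension $L$ is the largest depth of a shattered tree. We assume $1\le L<\infty$ and write
$$\Lambda=\min\{\ln|\mathcal H|,\ L\ln(2T^2)\}.$$

At round $t$, the adversary chooses $(x_t,y_t)\in\mathcal X\times[K]$ as a function of the earlier predictions. The learner sees $x_t$ and predicts $\tilde y_t$, possibly at random. The feedback $f_t=\mathbb I[\tilde y_t=y_t]$ arrives, with its index, at the end of round $t+d_t-1$. As in [5], $d_t=1$ means no delay. The delays $d_t\in\{1,2,\dots,\infty\}$ are fixed before the game.

The regret against $h$ is
$$\mathbb E\sum_{t=1}^T\big(\mathbb I[h(x_t)=y_t]-\mathbb I[\tilde y_t=y_t]\big).$$
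The regret of a learner is the supremum of this quantity over $h\in\mathcal H$ and over adversaries, as in [4]. Randomized adversaries are mixtures of deterministic ones and do not increase it.

Let $\mathcal R(T,\mathbf d)$ be the infimum of the regret over learners that know $T$ and $\mathbf d=(d_t)$. Let $\mathcal R_0(T)$ be its value without delay. Call a round *blank* if its label is uniform on $[K]$ and independent of everything before it. Blank rounds contribute zero expected regret, so $\mathcal R_0$ is nonnegative and nondecreasing. Restarting gives $\mathcal R_0(2T)\le2\mathcal R_0(T)$.

The *waiting interval* of round $t$ is $I_t=\{t,\dots,\min(t+d_t-1,T)\}$. Let $N_k$ be the largest number of waiting intervals that can be hit by $k$ time points, and define
$$\Psi=\Psi(T,\mathbf d)=\max_{j\in\{1,2,\dots\}}\frac{N_{jL}}{\sqrt j}.\tag{1}$$
We have $N_k\ge\min(k,T)$ and $1\le\Psi\le T$. Taking $j=\lceil k/L\rceil$ gives
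$$N_k\le\Psi\quad(k\le L),\qquad N_k\le\Psi\sqrt{2k/L}\quad(k>L).\tag{2}$$

### B. The Channel Game

We design the learner for an auxiliary game, to which all delay sequences will be reduced. There are $m$ *channels*. Channel $c$ has a known partition of $[T]$ into intervals, called its *blocks*, and a known capacity $b_c\ge1$.

Before the game, each round $t$ is secretly assigned to a channel $c_t$. Each block of channel $c$ contains at most $b_c$ rounds assigned to $c$. When such a block ends, the learner receives a report listing those rounds and their feedback bits. It receives no other feedback. We write $n_c$ for the total number of rounds assigned to $c$.

The case $m=1$ is learning in batches, and it already contains the main ideas.

### C. The Learner

Let $\mathrm{Reg}_n(A,h)$ be the worst-case regret of a learner $A$ against $h$ in $n$ undelayed rounds. For a finitely supported distribution $p$ on $\mathcal H$, set
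$$V_n(p)=\inf_A\sum_hp(h)\,\mathrm{Reg}_n(A,h).$$
This function is concave in $p$, with $V_0=0$ and $V_n\le\mathcal R_0(n)$. Take a sequence of learners approaching the infimum $V_{n+1}(p)$. Let $\pi_n(p,x)$ be a limit point of the distributions of their first prediction on the instance $x$.

A *scenario* $\omega$ consists of a comparator $h^*\in\mathcal H$, a deterministic adversary and an assignment to channels. We first construct a learner for a known, finitely supported prior on scenarios. Theorem 1 removes the prior.

Let $\mathcal G_t$ be the learner's information just before it predicts in round $t$, including $x_t$ and its own past random draws. Let $\mathcal G_{T+1}$ be its information after all reports. The learner draws $\tilde y_t$ from a $\mathcal G_t$-measurable distribution $P_t$, defined below.

Fix $\eta>0$. A label $y$ is *light* in round $t$ if $P_t(y)<\eta$, and *heavy* otherwise. Let $z_t$ be the first label minimizing $P_t$, and let $\rho_t=P_t(z_t)$. After predicting, the learner draws a bit $\xi_t$ with mean $\rho_t/P_t(\tilde y_t)$. Round $t$ is a *probe* if $\rho_t<\eta$ and at least one of the following holds:

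- $\tilde y_t=z_t$;
- $\tilde y_t=y_t$, and either this label is light or $\xi_t=1$.

When $\rho_t<\eta$, each alternative has probability at most $\eta$ given $\omega$ and the past. Hence
$$\Pr(t\text{ is a probe}\mid\omega,\text{past})\le2\eta.\tag{3}$$

Set $O^c_t=f_t$ if $t$ is a probe and $c_t=c$, and $O_t^c=\bot$ otherwise. Let $\mathcal F^c_t$ be generated by $\mathcal G_t$ and $(O^c_s)_{s<t}$. This is what the learner would know if the probes of channel $c$ were reported at once. Define
$$q_t(y)=\Pr(h^*(x_t)=y\mid\mathcal G_t),\qquad p_t^c=\Pr(h^*\in\cdot\mid\mathcal F^c_t),\qquad\pi_t^c=\pi_{T-t}(p^c_t,x_t),$$
$$P_t=\frac12q_t+\frac1{2m}\sum_{c=1}^m\mathbb E[\pi_t^c\mid\mathcal G_t].\tag{4}$$
These conditional laws depend only on the prior and on the rules for $P_1,\dots,P_{t-1}$, so the definition is not circular.

In words, the learner uses posterior sampling half of the time. Otherwise it picks a channel, samples that channel's pending probe outcomes, and plays the optimal undelayed move for the resulting belief.

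> **Algorithm 1: Probe Sampling**
>
> **Input:** a prior on scenarios and a threshold $\eta>0$.
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$ and compute $P_t$ from (4).
> 2. Predict $\tilde y_t\sim P_t$.
> 3. Draw $\xi_t\sim\mathrm{Bernoulli}(\rho_t/P_t(\tilde y_t))$.
> 4. Receive the reports of all blocks ending at $t$.

## III. Analysis

Suppose $h\sim p$, and let $Z$ be a finite random variable jointly distributed with $h$. Define the *gain* from observing $Z$ as
$$\Gamma_n(Z)=V_n(p)-\mathbb E\,V_n\big(p(\cdot\mid Z)\big).$$
We use two properties. The first follows from concavity, and the second from the definition.

- **(G1)** If $Z'$ is a function of $Z$, then $0\le\Gamma_n(Z')\le\Gamma_n(Z)$.
- **(G2)** If $U$ is independent of $(h,(Z_u)_u)$, then $\Gamma_n(U,Z_U)=\sum_u\Pr(U=u)\,\Gamma_n(Z_u)$.

The next lemma is the only property of the optimal undelayed move that we need.

**Lemma 1.** *Let $\pi=\pi_n(p,x)$ and $\delta_n(p)=V_{n+1}(p)-V_n(p)$. For every label $Y$ jointly distributed with $h\sim p$,*
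$$\Pr(h(x)=Y)-\mathbb E\,\pi(Y)\le\delta_n(p)+\sum_a\pi(a)\,\Gamma_n(\mathbb I[Y=a]).\tag{5}$$
*In particular, $\Pr(h(x)=y)-\pi(y)\le\delta_n(p)$ for every $y$, and $\delta_n(p)\ge0$.*

*Proof.* Let $A$ be within $\varepsilon$ of the infimum $V_{n+1}(p)$. Let $\pi'$ be its first move on $x$, and let $A^{a,f}$ be its continuation after prediction $a$ and feedback $f$.

Against a given $h$, an adversary can present $x$, draw $Y$ from its conditional law given $h$, and then play arbitrarily close to the worst case for the continuation. Thus
$$\mathrm{Reg}_{n+1}(A,h)\ge\mathbb E\Big[\mathbb I[h(x)=Y]-\pi'(Y)+\sum_a\pi'(a)\,\mathrm{Reg}_n\big(A^{a,\mathbb I[Y=a]},h\big)\ \Big|\ h\Big].$$
Average over $h\sim p$. By conditioning on $\mathbb I[Y=a]$, we get
$$\mathbb E\,\mathrm{Reg}_n\big(A^{a,\mathbb I[Y=a]},h\big)\ge V_n(p)-\Gamma_n(\mathbb I[Y=a]).$$
This proves (5) for $\pi'$ with an additive error $\varepsilon$. Both sides are continuous in $\pi'$, so (5) holds for $\pi$.

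A constant $Y=y$ has zero gain, which gives the second claim. Summing that claim over $y$ gives $\delta_n(p)\ge0$. ∎

We now analyze Algorithm 1, with expectations taken over the prior as well. Let $\delta^c_t=\delta_{T-t}(p_t^c)$. Let $\gamma^c_t=\Gamma_{T-t}(\tilde y_t,\xi_t,O^c_t)$, computed under the conditional law given $\mathcal F_t^c$. Both quantities are nonnegative.

**Lemma 2.** *For every channel $c$, we have $\mathbb E\sum_t(\delta^c_t+\gamma^c_t)\le\mathcal R_0(T)$. Moreover,*
$$\mathbb E\sum_t\big(q_t(y_t)-P_t(y_t)\big)\le\tfrac12\mathcal R_0(T).$$

*Proof.* The triple $(\tilde y_t,\xi_t,O_t^c)$ is $\mathcal F^c_{t+1}$-measurable. By (G1),
$$\delta_t^c+\gamma^c_t\le V_{T-t+1}(p^c_t)-\mathbb E[V_{T-t}(p^c_{t+1})\mid\mathcal F_t^c].$$
The expected sum telescopes to $\mathbb E\,V_T(p^c_1)\le\mathcal R_0(T)$.

By (4), the tower property and Lemma 1, simultaneously for all $y$,
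$$q_t(y)-P_t(y)=\frac1{2m}\sum_c\mathbb E\Big[\Pr(h^*(x_t)=y\mid\mathcal F^c_t)-\pi^c_t(y)\ \Big|\ \mathcal G_t\Big]\le\frac1{2m}\sum_c\mathbb E[\delta_t^c\mid\mathcal G_t].$$
Take $y=y_t$, sum over $t$, and apply the first claim. ∎

It remains to bound the sum of
$$r_t=\mathbb I[h^*(x_t)=y_t]-q_t(y_t).$$
We treat light and heavy true labels separately. Light labels are charged to the undelayed game.

**Lemma 3.** *For every channel $c$,*
$$\mathbb E\sum_t\mathbb I[c_t=c,\ y_t\text{ light}]\,r_t\le8m\mathcal R_0(T)+4m\eta T+4\eta b_c\,\mathbb En_c.$$

*Proof.* We drop the superscript $c$. Let $Q_t$ be the event that $O_s=\bot$ for all $s<t$ in the block containing $t$. Call round $t$ *clean* if $Q_t$ holds and $\Pr(Q_t\mid\mathcal G_t)\ge\frac12$. Whether a round is clean is $\mathcal F_t$-measurable.

The values $O_s$ from earlier blocks are $\mathcal G_t$-measurable, since those blocks have been reported. So within each atom of $\mathcal G_t$, the event $Q_t$ is either empty or a single atom of $\mathcal F_t$. By (4), in a clean round
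$$\pi_t(a)\le4mP_t(a)\quad\text{for all }a.\tag{6}$$

*Clean rounds.* Condition on an atom of $\mathcal F_t$ on which $t$ is clean. We may assume $\rho_t<\eta$, since otherwise no label is light. On this atom, $c_t$ and $y_t$ are functions of $\omega$, and $(\tilde y_t,\xi_t)$ is independent of $\omega$. Define the artificial label
$$Y=\begin{cases}y_t&\text{if }c_t=c\text{ and }y_t\text{ is light},\\ z_t&\text{otherwise.}\end{cases}$$
It is always light. Write $g_a=\Gamma_{T-t}(\mathbb I[Y=a])$. We show that the probes contain enough information to simulate bandit feedback on $Y$.

First, we have the equality of events
$$\{\tilde y_t=Y\ne z_t\}=\{O_t=1,\ \tilde y_t\text{ light},\ \tilde y_t\ne z_t\}.$$
Take $U=\tilde y_t$, with $Z_a=\mathbb I[Y=a]$ for $a\ne z_t$ and $Z_{z_t}=0$. Then $(U,Z_U)$ is a function of $(\tilde y_t,O_t)$. By (G1) and (G2),
$$\sum_{a\ne z_t}P_t(a)g_a\le\gamma_t.\tag{7}$$

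Second, consider the event
$$W=\{c_t=c,\ \tilde y_t=y_t,\ \xi_t=1\}\cup\{c_t\ne c,\ \tilde y_t=z_t\}.$$
It has probability exactly $\rho_t$ under every $\omega$, so it is independent of $\omega$. Its first part equals $\{O_t=1,\xi_t=1\}$, and there $\tilde y_t$ determines $Y$. Its second part equals $\{O_t=\bot,\tilde y_t=z_t\}$, and there $Y=z_t$.

Take $U=\mathbb I_W$, with $Z_1=\mathbb I[Y=z_t]$ and $Z_0=0$. Then $(U,Z_U)$ is a function of $(\tilde y_t,\xi_t,O_t)$, and therefore
$$P_t(z_t)\,g_{z_t}\le\gamma_t.\tag{8}$$

Combining (5)–(8) gives
$$\Pr\big(c_t=c,\ y_t\text{ light},\ h^*(x_t)=y_t\mid\mathcal F_t\big)\le\Pr(h^*(x_t)=Y\mid\mathcal F_t)\le4m\eta+\delta_t+8m\gamma_t.$$
Since $r_t\le\mathbb I[h^*(x_t)=y_t]$, Lemma 2 bounds the contribution of clean rounds by $4m\eta T+8m\mathcal R_0(T)$.

*Other rounds.* Let $B=\{u,\dots,v\}$ be a block, containing $n_B\le b_c$ rounds assigned to $c$. Let $A_B$ be the event that $O_s\ne\bot$ for some $s\in B$. It belongs to $\mathcal G_{v+1}$, and (3) gives $\Pr(A_B)\le2\eta\,\mathbb En_B$.

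If some round of $B$ is not clean, then the martingale $\Pr(A_B\mid\mathcal G_t)$ exceeds $\frac12$ at some $t\le v+1$. By Doob's maximal inequality, this has probability at most $4\eta\,\mathbb En_B$. In that case we charge one for each of the at most $b_c$ rounds of $B$ assigned to $c$. Summing over blocks gives $4\eta b_c\,\mathbb En_c$. ∎

For heavy labels we need a short description of the comparator. The next lemma uses the expert construction of [23], [24]. Counting only the labels available at each instance follows [25].

**Lemma 4.** *Either $\mathcal R_0(T)\ge T/2$, or there is a random variable $J$ with at most $e^\Lambda$ values such that $h^*(x_t)=\phi_t(J)$ for every $t$, where the map $\phi_t$ depends only on $x_1,\dots,x_t$.*

*Proof.* Suppose that $2T$ hypotheses take distinct values at some $x$. Choose one of them, $h$, uniformly, and present $(x,h(x))$ in every round. With probability at least $\frac12$, the learner is never right. Hence $\mathcal R_0(T)\ge T/2$.

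Otherwise, every set $\{h(x):h\in\mathcal H\}$ has at most $2T-1$ elements. The Standard Optimal Algorithm is a deterministic full-information learner that makes at most $L$ mistakes on any sequence labeled by a member of $\mathcal H$ [24]. Run it on $(x_t,h^*(x_t))_{t\le T}$.

Let $J$ list the rounds of its mistakes, each with the rank of $h^*(x_t)$ in $\{h(x_t):h\in\mathcal H\}$. Replaying the algorithm recovers $h^*(x_t)$ from $J$ and $x_1,\dots,x_t$. There are at most $(T(2T-1)+1)^L\le(2T^2)^L$ such lists. If $|\mathcal H|$ is smaller than $(2T^2)^L$, take $J=h^*$ instead. ∎

The variable $J$ may depend on the entire play. The next proof does not require it to be independent of the learner's draws.

**Lemma 5.** *In the second case of Lemma 4, for every channel $c$,*
$$\mathbb E\sum_t\mathbb I[c_t=c,\ y_t\text{ heavy}]\,r_t\le\frac{5\Lambda}\eta+4\eta b_c\,\mathbb En_c.$$

*Proof.* Let $\mathcal E_t$ be generated by $\mathcal G_t$ and $(\mathbb I[c_s=c]f_s)_{s<t}$. Let $\mu_t$ and $\nu_t$ be the conditional laws of $J$ given $\mathcal G_t$ and $\mathcal E_t$, respectively. Let $\Delta_t$ be their total variation distance. Define
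$$w_t=\frac{\mathbb I[c_t=c]\,f_t\,\mathbb I[\tilde y_t\text{ heavy}]}{P_t(\tilde y_t)},\qquad S_t=\{j:\phi_t(j)=\tilde y_t\}.$$
Both are $\mathcal E_{t+1}$-measurable, and $\mu_t(S_t)=q_t(\tilde y_t)$. Averaging over $\tilde y_t$, and then conditioning on $\mathcal E_{t+1}$, gives
$$\mathbb E\big[\mathbb I[c_t=c,\ y_t\text{ heavy}]\,r_t\big]=\mathbb E\big[w_t(\mathbb I[J\in S_t]-\mu_t(S_t))\big]=\mathbb E\big[w_t(\nu_{t+1}(S_t)-\mu_t(S_t))\big].$$

Put $\lambda=\eta w_t\in[0,1]$. Apply the variational inequality $\mathbb E_{\nu'}F\le\mathrm{KL}(\nu'\|\nu)+\ln\mathbb E_\nu e^F$ to $F=\lambda\mathbb I_{S_t}$. Since $e^\lambda\le1+\lambda+\lambda^2$, we obtain
$$\lambda\,\nu_{t+1}(S_t)\le\mathrm{KL}(\nu_{t+1}\|\nu_t)+(\lambda+\lambda^2)\,\nu_t(S_t).$$
We have $\nu_t(S_t)\le\mu_t(S_t)+\Delta_t$. Also $w_t\mu_t(S_t)\le2$, because $q_t\le2P_t$. Therefore
$$w_t\big(\nu_{t+1}(S_t)-\mu_t(S_t)\big)\le\frac1\eta\mathrm{KL}(\nu_{t+1}\|\nu_t)+2w_t(\eta+\Delta_t).$$

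By the chain rule, the expected divergences sum to at most the entropy of $J$, which is at most $\Lambda$. Given $\omega$ and the past, $\Delta_t$ is fixed and $w_t$ has mean at most $\mathbb I[c_t=c]$. The sum in the lemma is thus at most
$$\frac\Lambda\eta+2\eta\,\mathbb En_c+2\,\mathbb E\sum_Bn_B\Delta_B,\qquad\Delta_B=\max_{t\in B}\Delta_t,\tag{9}$$
where $B$ ranges over the blocks of channel $c$.

For $t\in B=\{u,\dots,v\}$, we have $\mathcal G_u\subseteq\mathcal G_t\subseteq\mathcal E_t\subseteq\mathcal G_{v+1}$. Hence both $\mu_t$ and $\nu_t$ are conditional expectations of $\mu_{v+1}$. Let $X$ be the total variation distance between $\mu_{v+1}$ and $\mu_u$. By the triangle inequality and convexity,
$$\Delta_t\le\mathbb E[X\mid\mathcal G_t]+\mathbb E[X\mid\mathcal E_t].$$
Doob's $L^2$ inequality and Pinsker's inequality give
$$\mathbb E\Delta_B^2\le16\,\mathbb EX^2\le8\,\mathbb E\,\mathrm{KL}(\mu_{v+1}\|\mu_u).$$
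By the chain rule again, $\sum_B\mathbb E\Delta_B^2\le8\Lambda$.

Finally, $2n_B\Delta_B\le2\eta b_cn_B+\Delta_B^2/(2\eta)$. Substituting this into (9) and using $b_c\ge1$ proves the lemma. ∎

**Theorem 1.** *For every channel game and every $\eta>0$, there is a learner whose regret under each assignment is at most*
$$\Big(8m^2+\frac12\Big)\mathcal R_0(T)+\frac{5m\Lambda}\eta+4m^2\eta T+\sum_{c=1}^mn_c\min\{1,8\eta b_c\}.\tag{10}$$

*Proof.* If $\mathcal R_0(T)\ge T/2$, every learner satisfies the bound. Otherwise, fix a finitely supported prior. The average regret of Algorithm 1 equals
$$\mathbb E\sum_t\big(q_t(y_t)-P_t(y_t)\big)+\sum_c\mathbb E\sum_t\mathbb I[c_t=c]\,r_t.$$
Lemma 2 bounds the first term. For a channel with $8\eta b_c\le1$, use Lemmas 3 and 5. For the other channels, use $r_t\le1$. The average regret is then at most the prior average of (10).

Now fix a finite set of scenarios. Consider the zero-sum game whose payoff is the regret minus (10). Only finitely many histories can occur, so this is a finite game. Every prior has a response with nonpositive payoff. By the minimax theorem, one randomized learner has nonpositive payoff on all scenarios in the set.

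By Kuhn's theorem, this learner can be represented as a map from observed histories to distributions on $[K]$. The space of all such maps is a compact product of simplices. Each scenario imposes a closed constraint on this space, since its payoff is a polynomial in finitely many coordinates. Every finite family of constraints can be satisfied. By compactness, all of them can be satisfied together. ∎

The lower bound adapts the block constructions of [8], [23] to waiting intervals.

**Theorem 2.** *For every class and every delay sequence,*
$$\mathcal R(T,\mathbf d)\ge\max\{\mathcal R_0(T),\ \Psi/\sqrt8\}.$$
*The bound $\Psi/\sqrt8$ holds even if the delayed feedback reveals the true label.*

*Proof.* An undelayed learner can ignore each feedback until it is due. This gives the first bound.

Fix $j$, and take points $s_1\le\dots\le s_{jL}$ that hit $N_{jL}$ waiting intervals. Let $C_i$ consist of the rounds $t$ for which $i$ is the smallest index with $s_i\in I_t$. With $s_0=0$, these rounds lie in $(s_{i-1},s_i]$. None of their feedback arrives before the end of round $s_i$. Make all rounds outside these groups blank, on a fixed instance.

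Split $C_1,\dots,C_{jL}$ into $L$ consecutive runs of $j$ groups. Draw independent uniform signs $\epsilon_i$, and start at the root of a shattered tree of depth $L$. During run $\ell$, present the instance at the current node, whose edge labels are $y^+$ and $y^-$. Give every round of $C_i$ the label $y^{\epsilon_i}$. After the run, follow the edge whose label occurred more often, breaking ties by a fixed rule.

Let $M_\ell=\sum_i|C_i|$ and $X_\ell=\sum_i\epsilon_i|C_i|$, with sums over run $\ell$. Predictions in $C_i$ are independent of $\epsilon_i$, so the learner is right at most $M_\ell/2$ times in expectation. A hypothesis realizing the final path is right $(M_\ell+|X_\ell|)/2$ times. The Khintchine and Cauchy–Schwarz inequalities give
$$\mathbb E|X_\ell|\ge\Big(\frac12\sum_i|C_i|^2\Big)^{1/2}\ge\frac{M_\ell}{\sqrt{2j}}.$$
The average regret is therefore at least $N_{jL}/\sqrt{8j}$. Some fixed sequence and comparator attain at least this average. Maximizing over $j$ completes the proof. ∎

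### A. Case 1: Constant Delay

**Theorem 3.** *If $d_t=d$ for all $t$, then*
$$\max\Big\{\mathcal R_0(T),\ \frac14\min\big(T,\sqrt{LdT}\big)\Big\}\le\mathcal R(T,\mathbf d)\le17\,\mathcal R_0(T)+22\sqrt{\Lambda dT}.$$

*Proof.* Here $N_k=\min(T,kd)$. If $T\le Ld$, then $\Psi=T$. Otherwise, $j=\lceil T/(Ld)\rceil$ gives $\Psi\ge\sqrt{LdT/2}$. Theorem 2 yields the lower bound.

For the upper bound, cut time into consecutive groups of $d$ rounds. Use one learner on the odd groups and an independent learner on the even groups. The feedback of a group arrives before the next group of the same parity starts. Each learner therefore plays a channel game with $m=1$ and capacity $d$. The other learner can be regarded as part of its adversary.

Adding the two bounds (10) gives
$$17\mathcal R_0(T)+\frac{10\Lambda}\eta+12\eta dT.$$
Choose $\eta=\sqrt{10\Lambda/(12dT)}$, and note that $2\sqrt{120}<22$. ∎

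### B. Case 2: Arbitrary Unknown Delays

**Theorem 4.** *Given $T$ and $\psi\ge1$, there is a learner whose regret is*
$$\mathcal O\big(\log^4(2T)\big)\,\big(\mathcal R_0(T)+\psi\big)$$
*on every delay sequence with $\Psi(T,\mathbf d)\le\psi$. The implied constant is universal.*

*Proof.* If $T\le L$, then $\psi\ge\Psi=T$ and there is nothing to prove. Otherwise, (2) with $k=T$ gives $LT\le2\psi^2$.

*Channels.* Say that round $t$ has *scale* $i=\lceil\log_2|I_t|\rceil$. For each $i$, cut time into consecutive cells of length $2^i$. Suppose $t$ is the $\kappa$-th round of scale $i$ in its cell, and the index of this cell has parity $\sigma$. Assign $t$ to channel $(i,\sigma,j)$, where $j=\lfloor\log_2\kappa\rfloor$.

This channel has capacity $2^j$. Its blocks are obtained by merging each cell of parity $\sigma$ with the following cell. An unmatched initial cell forms its own block, and all blocks are cut at $T$. We need $m=2(\lceil\log_2T\rceil+1)^2$ channels.

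The learner can produce the required reports from its delayed feedback. Consider a merged block that ends before $T$, and a round $t$ in its first cell. At the end of the block, either the feedback of $t$ has arrived and $|I_t|$ is known, or $|I_t|>2^i$. So the learner knows all rounds of scale $i$ in that cell, together with their ranks and their feedback. An unmatched initial cell has an empty report, and reports at time $T$ are never used.

*Cost of a channel.* Take $\eta=L/\psi$. Suppose channel $c$ has scale $i$ and capacity $b$, and its rounds occupy $k\ge1$ cells. Then $n_c\le kb$, and each of these cells contains at least $b$ rounds of scale $i$.

If $i\ge1$, at least $b/2$ of those rounds lie in the same half of the cell. Their waiting intervals are longer than $2^{i-1}$, so all of them contain the last point of that half. If $i=0$, the cell is a single point. In both cases $N_k\ge kb/2$.

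If $k\le L$, then (2) gives $n_c\le2\psi$. If $k>L$, it gives $kb^2\le8\psi^2/L$, and hence $8\eta b\,n_c\le64\psi$. Thus (10) is at most
$$\Big(8m^2+\frac12\Big)\mathcal R_0(T)+\big(5m\ln(2T^2)+8m^2+64m\big)\psi.\qquad∎$$

## IV. Adaptive Probe Sampling for Unknown $T$ and $\Psi$

Theorem 4 requires $T$ and a bound on $\Psi$. We remove both requirements by doubling on an observable quantity, as is done for the total delay in [5], [11].

At the start of round $t$, the learner knows every waiting interval of the game with horizon $t$, because an interval whose feedback is still pending ends at $t$. It can therefore compute $\psi_t=\Psi(t,\mathbf d)$. This quantity is nondecreasing in $t$ and lies in $[1,t]$.

> **Algorithm 2: Adaptive Probe Sampling**
>
> For $t=1,2,\dots$:
> 1. Set $T'=2^{\lceil\log_2t\rceil}$ and $\psi'=3\cdot2^{\lceil\log_2\psi_t\rceil}$.
> 2. If $t=1$ or the pair $(T',\psi')$ has changed, begin a new epoch. Start a fresh learner from Theorem 4 with these parameters.
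> 3. Predict with the current learner. Pass it only the feedback of rounds in the current epoch.

**Theorem 5.** *For every class, every horizon $T$ and every delay sequence $\mathbf d$, the regret of Algorithm 2 is*
$$\mathcal O\big(\log^5(2T)\big)\,\big(\mathcal R_0(T)+\Psi(T,\mathbf d)\big).$$
*It is therefore within a factor $\mathcal O(\log^5(2T))$ of $\mathcal R(T,\mathbf d)$. The implied constants are universal.*

*Proof.* The epochs depend only on $\mathbf d$, and there are at most $2\lceil\log_2T\rceil+1$ of them. Fix an epoch with parameters $(T',\psi')$, and let $t\le T$ be its last round played. Its length is at most $T'$, and $T'\le2t$.

Form an auxiliary game of horizon $T'$. It consists of the rounds of the epoch, with waiting intervals cut at $t$, followed by blank rounds with delay one. The learner behaves identically during the epoch, and the blank rounds add no expected regret. Randomness from earlier epochs can be regarded as part of the adversary.

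Let $N_k^{(t)}$ denote $N_k$ for the original delays and horizon $t$. Any $k$ points hit at most $N_k^{(t)}$ intervals from the epoch. They hit at most $\min(k,T')\le2\min(k,t)\le2N_k^{(t)}$ intervals of blank rounds. So the auxiliary game has $\Psi\le3\psi_t\le\psi'$, and Theorem 4 applies.

Since $\mathcal R_0(T')\le2\mathcal R_0(T)$ and $\psi'\le6\Psi(T,\mathbf d)$, summing over epochs proves the first claim. Theorem 2 gives the second. ∎

**Corollary 1.** *Let $\mathcal R_{\rm full}(T,\mathbf d)$ be the minimax regret when the delayed feedback reveals the true label. For every class and every delay sequence,*
$$\tfrac12\big(\mathcal R_0(T)+\mathcal R_{\rm full}(T,\mathbf d)\big)\le\mathcal R(T,\mathbf d)\le\mathcal O\big(\log^5(2T)\big)\big(\mathcal R_0(T)+\mathcal R_{\rm full}(T,\mathbf d)\big).$$

*Proof.* Each summand is at most $\mathcal R(T,\mathbf d)$, which gives the first inequality. Theorem 2 gives $\Psi\le\sqrt8\,\mathcal R_{\rm full}(T,\mathbf d)$, and Theorem 5 then gives the second. ∎

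## V. Comparison with Existing Bounds

**Finite classes:** Erez et al. [4, Theorem 1] prove
$$\mathcal R_0(T)=\mathcal O\big(|\mathcal H|\log(|\mathcal H|T)+\sqrt{T\log|\mathcal H|}\big).$$
Theorem 3 turns this into $\tilde{\mathcal O}(|\mathcal H|+\sqrt{dT})$ under delay $d$. Interleaving their learner gives $\tilde{\mathcal O}(d|\mathcal H|+\sqrt{dT})$, and [7] gives $\tilde{\mathcal O}(\sqrt{(K+d)T})$. For $K=|\mathcal H|=T^{2/3}$ and $d=T^{1/3}$, these two earlier bounds have orders $T$ and $T^{5/6}$. Ours has order $T^{2/3}$, which is optimal up to logarithms.

**Tolerable delay:** Any constant delay $d\le\mathcal R_0(T)^2/(\Lambda T)$ increases the minimax regret by a factor of at most 39. Conversely, if $\mathcal R(T,\mathbf d)\le C\mathcal R_0(T)<T/4$, then $d\le16C^2\mathcal R_0(T)^2/(LT)$. Up to a logarithm, the delay that a class can absorb is the square of its price of bandit feedback, $\mathcal R_0(T)/\sqrt{LT}$.

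**Total delay and missing samples:** Any $b$ waiting intervals with a common point have distinct left ends, so their total length is at least $b^2/2$. By Cauchy–Schwarz, $N_k\le|S|+\sqrt{2k\sum_{t\notin S}|I_t|}$ for every set $S$ of rounds. Hence
$$\Psi\le\min_{S\subseteq[T]}\Big(|S|+\sqrt{2L\sum_{t\notin S}|I_t|}\Big).\tag{11}$$
This has the form of the skipping bounds of [12], [13]. Taking $S$ to be the set $\mathcal M$ of missing samples in [5] gives regret
$$\tilde{\mathcal O}\Big(\mathcal R_0(T)+|\mathcal M|+\sqrt{L\sum_{t\notin\mathcal M}d_t}\Big).$$

Inequality (11) can be loose by a polynomial factor. Let $L=1$ and $T=u^3$. Give every $u$-th round delay $u^2$, and all other rounds delay one. Then $N_k\le\min(k,T)+\min(ku,u^2)\le2\sqrt{kT}$, so $\Psi\le2\sqrt T$. At least $u^2-u$ intervals have length $u^2$, so the right side of (11) is $\Omega(T^{2/3})$.

## VI. Conclusion and Future Work

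We showed that, for every hypothesis class, the minimax regret under delayed bandit feedback is the sum of the undelayed bandit regret and the delayed full-information regret, up to logarithmic factors. For constant delay, the undelayed term loses only a universal constant. For arbitrary delays, one learner attains the rate without knowing the horizon or the delays.

Three questions remain open. We do not know whether the logarithmic factors can be removed. Our upper bounds also hold against oblivious adversaries, but they involve the adaptive value $\mathcal R_0(T)$, and we do not know whether the oblivious value can replace it. Finally, our learners are obtained through the minimax theorem, and we do not have a reduction that preserves computational efficiency.
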